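# Oracle Estimation of the Cholesky Factor of a Well-Conditioned Gaussian Markov Random Field with Many More Sites than Replicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted $L_1$ penalty is known to give an oracle estimator of the modified Cholesky decomposition of a spatial precision matrix when the number $n$ of sites is fixed and the number $T$ of independent replicates grows. We prove an oracle property that allows $n$ to grow exponentially in $T$. The field is Gaussian, the eigenvalues of its precision matrix lie between known positive constants, and the nonzero off-diagonal entries have size at least $\theta$. If $T\theta^2\ge C\log n$ and $T\theta^2\to\infty$, then suitably tuned weighted $L_1$ selection recovers the graph, and hence the zeros that the graph forces in the factor. After a refit, every linear contrast of the Cholesky parameters is asymptotically normal, with variance equal to the information bound of the true graph. The result is uniform over graphs, orderings and contrasts of unit norm, with no restriction on fill-in. Up to the constant $C$, both conditions are already necessary for uniform recovery of the graph.

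Key words: bias correction; Cholesky decomposition; fill-in; Gaussian Markov random fields; LASSO; oracle property

## 1 Introduction

A Gaussian Markov random field (GMRF) on ordered sites can be written as a sequence of regressions. The coefficients form a triangular matrix $B$, and the prediction variances form a diagonal matrix $D$. Zhu and Liu (2007) estimated $(B,D)$ for a nonstationary field by weighted $L_1$ penalized likelihood. Their main result, Theorem 2, is an oracle property in the sense of Fan and Li (2001) and Zou (2006). For fixed $n$, the zeros of $B$ are found, and the other parameters have the limit law of the maximum likelihood estimator (MLE).

Spatial data often have $n\gg T$, and two difficulties then appear. First, $B$ is much denser than the precision matrix. On a square grid ordered row by row it has about $n^{3/2}$ nonzero entries, most of them extremely small. Second, many quantities of interest, such as the average prediction variance over a region, involve a large number of entries. A bias that is negligible in each entry can dominate such an average.

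Later work addresses parts of this problem. Lam and Fan (2009) obtained rates and sparsistency in growing dimension, and noted that the general oracle theory of Fan and Peng (2004) reaches only $n=o(T^{1/10})$. Shojaie and Michailidis (2010) and Yu and Bien (2017) recover the support when $n\gg T$, under conditions on the sparsity and signal strength of the factor itself. Fan et al. (2014) and Loh and Wainwright (2017) show that penalized estimators can coincide with an oracle MLE, whose bias they then share. Ren et al. (2015) and Janková and van de Geer (2018) give normal limits for individual parameters of sparse graphical models. The recent oracle theorem of Christensen et al. (2026) is in fixed dimension. Chen and Sanz-Alonso (2024) bound the operator norm error for Cholesky factors of ill-conditioned spatial processes from polylogarithmically many replicates, but give no limit law. Koltchinskii (2021) and Chang and Kuchibhotla (2026) obtain normal limits for smooth functionals of an unstructured covariance matrix when $n<T$. We know of no earlier normal limit for all contrasts of a factor with unrestricted fill-in when $n>T$.

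In this paper we prove such a limit for GMRFs with known eigenvalue bounds and edges of strength at least $\theta$. The sample size needed is of order $\theta^{-2}\log n$, which is the order needed to select the graph. The signal condition concerns the precision matrix only, and the limiting variance is the information bound of the true graph under every ordering. We keep the weighted $L_1$ penalty for selection but add a refit, because the oracle MLE itself fails in this range.

The refit expands $(B,D)$ as a sum over walks and estimates each product without bias from independent blocks of replicates. The main step is to bound the variance of this estimator independently of $n$ and of the fill-in. Several ingredients are borrowed. Walk sums are studied by Malioutov et al. (2006). Unbiased estimation of a polynomial approximation appears in Kong and Valiant (2018) and Chang and Kuchibhotla (2026). We also use incomplete U-statistics (Blom, 1976), cross-fitting (Chernozhukov et al., 2018), and the reweighting scheme of Zhang (2013). Our auxiliary estimator of the precision matrix builds on identities of Stein–Haff type (Haff, 1979; Wiesel et al., 2010) and on the de-sparsifying correction reviewed by Janková and van de Geer (2018).

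Section 2 fixes the model and the efficiency benchmark. Section 3 examines the effect of ordering, and Section 4 defines the estimator. The theorems are stated in Section 5 and discussed in Section 6. Proofs are collected in the Appendix.

## 2 Methodology

We observe $T$ independent copies of $Z\sim N(0,\Sigma)$ at $n\ge2$ ordered sites, with $T$ even for convenience. They form the rows of a matrix $X$, and $S=X'X/T$. Write

$$\Omega=\Sigma^{-1}=(I-B)'D^{-1}(I-B),$$

where $B=(b_{ij})$ is strictly lower triangular and $D=\mathrm{diag}(d_i)$. Thus $Z_i=\sum_{j<i}b_{ij}Z_j+\epsilon_i$, with independent errors of variance $d_i$. Our target is the lower triangular matrix $F=F(\Omega)=B+D$.

Throughout we assume that, for a known $\kappa\ge2$,

$$\kappa^{-1}I\preceq\Omega\preceq I. \tag{1}$$

Any known eigenvalue bounds can be put in this form by a change of units. The letters $c,C,C_0,C_1$ denote positive constants depending only on $\kappa$. We write $\langle A,M\rangle=\mathrm{tr}(A'M)$, use $\|\cdot\|$ for the Euclidean and Frobenius norms, and use $\|\cdot\|_{op}$ for the operator norm.

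Let $G$ be a graph on the sites, with edge set $E$, that contains every pair $i\ne j$ with $\omega_{ij}\neq0$. Let $N_i$ consist of $i$ and its neighbors, and put $k_i=|N_i|$ and $k=\max_i k_i$. Let $\mathcal S$ be the space of symmetric matrices supported on $E$ and the diagonal, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The Fisher information of one replicate is $\mathcal I/2$, where

$$\mathcal I H=\Pi(\Sigma H\Sigma),\qquad H\in\mathcal S.$$

By (1), the eigenvalues of $\mathcal I$ lie in $[1,\kappa^2]$.

A *contrast* is a quantity $\langle A,F\rangle$ with $A$ nonrandom and lower triangular. Let $g_A\in\mathcal S$ be its gradient with respect to $\Omega\in\mathcal S$, and define

$$L_A=-\langle\mathcal I^{-1}g_A,S-\Sigma\rangle,\qquad \sigma^2(A)=T\,\mathrm{Var}(L_A)=2\langle g_A,\mathcal I^{-1}g_A\rangle. \tag{2}$$

Then $\sigma^2(A)/T$ is the Cramér–Rao bound for the contrast when $G$ is known.

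## 3 Ordering

Let $P_i$ be the coordinate projection onto the sites $i,\ldots,n$. For matrices $Y_1,\ldots,Y_l$, let $M_l(Y_1,\ldots,Y_l)$ be the lower triangular matrix with entries

$$e_i'(P_iY_1)(P_iY_2)\cdots(P_iY_l)e_j,\qquad j\le i.$$

Put $Y=I-\Omega$ and $\rho=1-1/\kappa$, so that $\|Y\|_{op}\le\rho$. Let $K_r$ be the matrix whose $i$th column is $\sum_{u=0}^{r-1}(P_iY)^ue_i$.

**Lemma 1** *Under (1), for every ordering,*

$$F(\Omega)=I+\sum_{l\ge1}M_l(Y,\ldots,Y),\qquad \|K_r\|_{op}\le\kappa(1+\sqrt n\rho^r). \tag{3}$$

Let $E^+$ be the set of pairs $j<i$ joined in $G$ by a path whose interior vertices all exceed $i$. This is the symbolic Cholesky pattern (Rose et al., 1976). If the arguments of $M_l$ lie in $\mathcal S$, its off-diagonal entries vanish outside $E^+$. Hence so do those of $B$. If $\omega_{ij}<0$ on every edge, then (3) gives $b_{ij}>0$ on all of $E^+$. Since each $b_{ij}$ is a rational function of $\Omega$, the support of $B$ is exactly $E^+$ for almost every positive definite $\Omega\in\mathcal S$.

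The oracle of Zhu and Liu knows the support of $B$ and fits each row by least squares. The next result limits the dimensions in which it is centered correctly.

**Proposition 1** *Suppose row $i$ of $B$ has $f_i<T$ nonzero entries, and let $f=\sum_if_i$. Let $\check D$ be the MLE of $D$ given the support of $B$. Then $\sigma^2(D^{-1})=2n$, and as $T\to\infty$,*

$$\sqrt{T/(2n)}\,\langle D^{-1},\check D-D\rangle\to_dN(0,1)\quad\text{if and only if}\quad f^2=o(nT).$$

On an $\ell\times\ell$ nearest neighbor grid ordered row by row, generically $f\ge\ell^2(\ell-2)$. The condition then forces $T\gg n^2$. Even on a path without fill-in it forces $T\gg n$. A degrees of freedom correction removes this particular bias, but on the grid it still needs $T>\sqrt n$.

## 4 Computational Algorithm

### 4.1 The Selection Routine

Fix $\lambda>0$ and put $\tau=256\lambda$. For each site $i$, start with all weights $w_j=1$ and minimize

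$$\frac1{2T}\Big\|X_i-\sum_{j\ne i}\beta_jX_j\Big\|^2+\lambda\sum_{j\ne i}w_j|\beta_j|, \tag{4}$$

where $X_j$ is column $j$ of $X$. Reset $w_j=1\{|\beta_j|\le\tau\}$ and repeat, for $\lceil\log_2n\rceil+1$ fits in all. Any minimizer may be used. The graph $\hat G$ joins two sites if the last fit at either one gives the other a nonzero coefficient.

### 4.2 The Refitting Procedure

We describe the refit for a given graph $G$. Consider a subsample with $m$ rows, and for the moment let $X$ and $S$ be its data matrix and sample covariance. Let $q_i$ be the column of $(X_{N_i}'X_{N_i})^{-1}$ belonging to site $i$, padded with zeros to length $n$. Define $U$, $R$ and $\tilde\Omega$ by

$$Ue_i=(m-k_i-1)q_i,\qquad Re_i=(m-k_i)(Sq_i-e_i/m),\qquad\tilde\Omega=(U+U')/2. \tag{5}$$

We show below that $U$ has mean $\Omega$ and $R$ has mean zero.

Split the replicates into two halves. Let $C_1$ be a sufficiently large integer, and let $p$ be the largest prime not exceeding $T/(2C_1k)$. Carry out Steps 1–3 for each half.

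**The Refitting Algorithm:**

1. Form $p$ disjoint blocks of $m_0=\lfloor T/(2p)\rfloor$ replicates, labelled by $\alpha\in\mathbb Z_p$. Compute $\tilde\Omega_\alpha$ from block $\alpha$ by (5). Let $\bar\Omega$ be their average, and put $Y_\alpha=I-\tilde\Omega_\alpha$. For $H\in\mathcal S$ define the polynomial

$$\mathcal F(H)=I+\frac1{p(p-1)}\sum_{\alpha\in\mathbb Z_p}\sum_{h=1}^{p-1}\sum_{l=1}^pM_l(Y_{\alpha+h}-H,\ldots,Y_{\alpha+lh}-H). \tag{6}$$

2. Compute $\tilde\Omega$ from the whole of the other half, and clip its eigenvalues to $[1/(2\kappa),1+1/(2\kappa)]$. Call the result $\Omega_0$, and put $\Sigma_0=\Omega_0^{-1}$ and $\mathcal I_0H=\Pi(\Sigma_0H\Sigma_0)$. With $U$ and $R$ computed from the whole of the present half, set

$$\hat\Omega=\mathcal I_0^{-1}\Pi\{(\Sigma_0U-R)\Sigma_0\}. \tag{7}$$

3. Let $\mathcal F_0$ be the polynomial (6) of the other half, and let $\partial\mathcal F_0$ be its derivative at zero. Form

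$$\mathcal F(0)+\partial\mathcal F_0[\hat\Omega-\bar\Omega]. \tag{8}$$

4. Let $\hat F=\hat B+\hat D$ be the average of the two matrices (8).

Because $p$ is prime, the labels in each product in (6) are distinct. Step 1 therefore has no bias other than truncation of the series. Steps 2 and 3 add a term of mean zero that makes the estimator efficient.

For standard errors, let $\tilde g_A\in\mathcal S$ be the gradient of $\langle A,\mathcal F_0(H)\rangle$ at zero. Put $\hat\sigma^2(A)=2\langle\tilde g_A,\mathcal I_0^{-1}\tilde g_A\rangle$, using either choice of half.

The full procedure applies the refit with $G=\hat G$, and returns $\hat F=I$ and $\hat\sigma=0$ if the refit is undefined. It requires $O(n\log n)$ convex quadratic programs and polynomially many standard matrix operations.

## 5 Asymptotic Properties

We begin with a given graph. No lower bound on the nonzero entries of $\Omega$ is needed here.

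**Theorem 1** *Assume (1), $\Omega\in\mathcal S$ and $T\ge Ck\log n$. For every ordering and every lower triangular $A$, we have $\sigma(A)\le C\|A\|$ and*

$$\mathbb E\big(\langle A,\hat F-F\rangle-L_A\big)^2\le\frac{Ck}{T^2}\|A\|^2,\qquad \mathbb E\big(\hat\sigma(A)-\sigma(A)\big)^2\le\frac{Ck}T\|A\|^2.$$

Now let $G$ be exactly the graph of $\Omega$, and let it be unknown. Write $d_{BL}$ for the largest difference in expectation over 1-Lipschitz functions bounded by one. The following is our main result.

**Theorem 2** *Assume (1), and suppose that $|\omega_{ij}|\ge\theta$ on every edge, where $0<\theta\le1$. Let*

$$C\sqrt{(\log n)/T}\le\lambda\le\theta/1024, \tag{9}$$

*and put $\varepsilon=\sqrt{k/T}+e^{-cT\lambda^2}$. For every ordering, the full procedure has the following properties.*

*(1). With probability at least $1-Ce^{-cT\lambda^2}$, $\hat G=G$ and $\hat b_{ij}=0$ for all pairs outside $E^+$.*

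*(2). For every lower triangular $A$ with $\|A\|\le1$,*

$$d_{BL}\big(\sqrt T\langle A,\hat F-F\rangle,\ N(0,\sigma^2(A))\big)\le C\varepsilon.$$

*(3). For the same $A$, $\mathbb E\min\{1,|\hat\sigma(A)-\sigma(A)|\}\le C\varepsilon$.*

*Moreover $k\le2\theta^{-2}$, so $\varepsilon\to0$ whenever $T\lambda^2\to\infty$.*

With $\lambda=\theta/1024$, the only requirements on the sample size are $T\theta^2\ge C\log n$ and $T\theta^2\to\infty$. For fixed $\theta$ this allows $n=e^{cT}$. If $\theta$ is unknown, $\lambda=C\sqrt{\log(nT)/T}$ works once $T\theta^2$ exceeds a large multiple of $\log(nT)$. A standard argument, as in Wang et al. (2010), shows that the two requirements cannot be weakened beyond the constant.

**Proposition 2** *Let $n\ge4$ and $\theta\le1/4$. Over the matrices allowed in Theorem 2, every estimator of $G$ has worst-case error probability at least*

$$\max\Big\{\tfrac14e^{-2T\theta^2},\ 1-\frac{2T\theta^2+\log2}{\log\lfloor n/2\rfloor}\Big\}.$$

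When $\varepsilon\to0$, parts (2) and (3) give Wald intervals with asymptotically correct coverage, uniformly over contrasts with $\sigma(A)\ge c\|A\|$. This includes every diagonal $A$. Indeed, rescaling the sites shows that the direction $H=-(A\Omega+\Omega A)/2$ has $\langle g_A,H\rangle=\sum_id_ia_{ii}^2\ge\|A\|^2$, while $\|H\|\le\|A\|$.

The variance also improves on that of Zhu and Liu. In the generic case their oracle fits $n+|E^+|$ free parameters. That model contains the GMRF model, which has $n+|E|$. Hence $\sigma^2(A)$ is never larger than their limiting variance. It is smaller for some $A$ whenever there is fill-in, since the two limiting covariances then have different ranks. On their $5\times5$ grid, the parameter count falls to 65 from 129 (default ordering) or 115 (natural ordering). For fixed $n$ this gain is also available by penalizing $\Omega$ directly (Yuan and Lin, 2007). Theorem 2 retains it when $n\gg T$.

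For exceptional $\Omega$, cancellation gives $B$ further zeros inside $E^+$, and Theorem 2 does not detect them. If the nonzero entries of $B$ are themselves well separated from zero, a simpler refit does.

**Proposition 3** *Assume (1) and (9), where now $\theta\le1$ is a lower bound on the nonzero $|b_{ij}|$. Apply the selection routine to the regression of each site on its predecessors. Refit by least squares, dividing each residual sum of squares by its degrees of freedom. Then the support of $B$ is recovered with probability at least $1-Ce^{-cT\lambda^2}$. Part (2) of Theorem 2 holds with $k$ replaced by $1+\max_if_i$, and with $\sigma^2(A)$ replaced by the information bound given the support of $B$.*

## 6 Discussion

For well-conditioned GMRFs, efficient inference on all contrasts of the Cholesky parameters requires no more replicates, up to a constant, than selection of the graph. Neither the bandwidth nor the fill-in enters the error bounds.

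The results have limits. The estimator uses known eigenvalue bounds, and the approximation is for each prespecified contrast. We do not prove that all $\hat d_i$ are positive simultaneously in high dimensions. The constants are not optimized, and we have made no numerical study. Some signal condition is unavoidable for a uniform oracle property (Leeb and Pötscher, 2008). We do not know whether the factor $\log n$ in Theorem 1 is necessary when the graph is given.

## Appendix

**Proof of Lemma 1:** Let $J=\{i,\ldots,n\}$. Given $Z_{J^c}$, the vector $Z_J$ has covariance $\Omega_{JJ}^{-1}$ and mean $\Omega_{JJ}^{-1}Y_{JJ^c}Z_{J^c}$. Expand $\Omega_{JJ}^{-1}=\sum_{u\ge0}Y_{JJ}^u$ and read off coordinate $i$. This gives the series.

Column $i$ of $K_\infty$ is $\Omega_{JJ}^{-1}e_i$ padded with zeros, which equals $\mathrm{Cov}(Z,\epsilon_i)$. Hence $K_\infty=(I-B)^{-1}D$ and $K_\infty D^{-1}K_\infty'=\Sigma$. Since $d_i\le\kappa$, we get $\|K_\infty\|_{op}\le\kappa$. Each column of $K_\infty-K_r$ has norm at most $\kappa\rho^r$, and the bound follows. ∎

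**Proof of Proposition 1:** Since $\sum_i\log d_i=-\log\det\Omega$, the contrast $A=D^{-1}$ has $g_A=-\Pi\Sigma$ and $\mathcal I^{-1}g_A=-\Omega$. Thus $\sigma^2(A)=2n$.

Given the earlier columns, $T\check d_i/d_i$ is $\chi^2_{T-f_i}$. The statistic is therefore distributed as $(\chi^2_{nT-f}-nT)/\sqrt{2nT}$. Its mean is $-f/\sqrt{2nT}$ and its variance is at most one. A standard normal limit forces the mean to vanish. The converse is the central limit theorem. ∎

Theorem 1 rests on three lemmas. Call a random element $\Xi$ of $\mathcal S$ a *$\gamma$-noise* if $\mathbb E\Xi=0$ and $\mathbb E\langle A,\Xi\rangle^2\le\gamma\|A\|^2$ for all matrices $A$. Row $i$ of $\Xi$ is supported on $N_i$, so for any fixed vector $v$,

$$\mathbb E\|\Xi v\|^2\le\gamma\sum_i\|v_{N_i}\|^2\le k\gamma\|v\|^2. \tag{10}$$

**Lemma 2** *If $m\ge20k$, the statistics (5) satisfy $\mathbb EU=\Omega$ and $\mathbb ER=0$. For every $n\times n$ matrix $A$,*

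$$\mathbb E\langle A,U-\Omega\rangle^2+\mathbb E\langle A,R\rangle^2\le C_0\|A\|^2/m, \tag{11}$$

$$\mathbb E\langle A,R-\Sigma(U-\Omega)-(S-\Sigma)\Omega\rangle^2\le Ck\|A\|^2/m^2. \tag{12}$$

*In particular, $\tilde\Omega-\Omega$ is a $(C_0/m)$-noise.*

**Proof of Lemma 2:** For a map $\Phi(X)$ with values in $\mathbb R^{m\times n}$, put $\delta(\Phi)=\langle\Phi,X\Omega\rangle-\mathrm{div}\,\Phi$. Suppose $\Phi$ and its weak Jacobian $\nabla\Phi$ are square integrable. Gaussian integration by parts (Nualart, 2006, Proposition 1.3.1) gives $\mathbb E\delta(\Phi)=0$ and

$$\mathbb E\delta(\Phi)^2=\mathbb E\,\mathrm{tr}(\Phi\Omega\Phi')+\mathbb E\,\mathrm{tr}\{(\nabla\Phi)^2\}\le\mathbb E\|\Phi\|^2+\mathbb E\|\nabla\Phi\|^2. \tag{13}$$

The maps below are smooth except where some $X_{N_i}$ loses rank. That algebraic set has codimension at least two, so their pointwise derivatives are weak derivatives.

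Fix $i$. Write $V=X_{N_i}$, $W=V'V$, $Q=VW^{-1}$, $\Gamma=QV'$ and $w=\|W^{-1}\|_{op}=\|Q\|_{op}^2$. For a standard Gaussian $m\times s$ matrix $\Theta$ with $m\ge s\ge2$, and $r=m-s+1$,

$$P(\|\Theta^\dagger\|_{op}\ge t)\le\{e\sqrt m/(rt)\}^r$$

(Halko et al., 2011, Proposition A.3). Take $s=\max(k_i,2)$, so that $r\ge m/2\ge10$. Since $\Sigma\succeq I$, this yields $\mathbb Ew^4\le C/m^4$.

A perturbation $\dot V$ of $V$ produces

$$\dot Q=(I-\Gamma)\dot VW^{-1}-Q\dot V'Q,\qquad\dot\Gamma=(I-\Gamma)\dot VQ'+Q\dot V'(I-\Gamma). \tag{14}$$

Summing squares over coordinate perturbations, we find that for any smooth $v=v(X)\in\mathbb R^{k_i}$,

$$\|Qv\|^2+\|\nabla(Qv)\|^2\le(w+2mw^2)\|v\|^2+2w\|\nabla v\|^2. \tag{15}$$

Let $a_i$ be column $i$ of $A$. Define three maps by their $i$th columns:

$$\Phi_A:\ Q(a_i)_{N_i},\qquad \Psi_A:\ (I-\Gamma)Xa_i/m,\qquad \Upsilon_A:\ Q\{(S-\Sigma)a_i\}_{N_i}.$$

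Column $i$ of $X\Omega$ is $V\Omega_{N_i,i}$. Its inner product with column $i$ of $\Phi_A$ is $a_i'\Omega e_i$, and with column $i$ of $\Psi_A$ is zero. By (14), the divergence of column $i$ of $\Phi_A$ with respect to $X_i$ is $(m-k_i-1)a_i'q_i$. In $\Psi_A$ we may replace $a_i$ by its restriction $a_i^\circ$ to the complement of $N_i$. The corresponding divergence is then $-(m-k_i)q_i'Sa_i^\circ=-a_i'Re_i$, because $Re_i$ vanishes on $N_i$. Therefore

$$\delta(\Phi_A)=\langle A,\Omega-U\rangle,\qquad\delta(\Psi_A)=\langle A,R\rangle.$$

Also $XA/m=\Psi_A+\Phi_{\Sigma A}+\Upsilon_A$ and $\delta(XA/m)=\langle A,(S-\Sigma)\Omega\rangle$. Hence

$$\langle A,R-\Sigma(U-\Omega)-(S-\Sigma)\Omega\rangle=-\delta(\Upsilon_A). \tag{16}$$

Applying (13) and (15) to $\Phi_A$ gives $\mathbb EU=\Omega$ and the bound for $U$ in (11).

For $\Upsilon_A$, take $v=\{(S-\Sigma)a_i\}_{N_i}$. Each coordinate of $v$ is an average of $m$ independent centered products of Gaussian variables, and

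$$\|\nabla v\|^2\le2\big(k\|Xa_i\|^2+\|V\|^2\|a_i\|^2\big)/m^2.$$

So $\|v\|^2$ and $\|\nabla v\|^2$ both have $L^2$ norm at most $Ck\|a_i\|^2/m$. By Cauchy–Schwarz, the mean of (15) is at most $Ck\|a_i\|^2/m^2$. Summing over $i$ and using (13) proves (12). The claims about $R$ follow from (16), since $\mathbb E\langle A,(S-\Sigma)\Omega\rangle^2\le C\|A\|^2/m$. ∎

**Lemma 3** *Let $T\ge40k$, and let $S_*$ be the sample covariance of the present half. Given the other half, $\hat\Omega-\Omega$ is a $(C/T)$-noise. For every fixed $g\in\mathcal S$,*

$$\mathbb E\|(\mathcal I_0^{-1}-\mathcal I^{-1})g\|^2\le Ck\|g\|^2/T, \tag{17}$$

$$\mathbb E\big(\langle g,\hat\Omega-\Omega\rangle+\langle\mathcal I^{-1}g,S_*-\Sigma\rangle\big)^2\le Ck\|g\|^2/T^2. \tag{18}$$

**Proof of Lemma 3:** For a random matrix $M$, define the norm $[M]=\sup_{\|v\|=1}(\mathbb E\|Mv\|^2)^{1/2}$. Let $\tilde\Omega$ be the matrix that is clipped in Step 2. By (10) and Lemma 2, $[\tilde\Omega-\Omega]\le C\sqrt{k/T}$.

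Put $z=(1+1/\kappa)/2$, so that $\|\Omega-zI\|_{op}\le\rho/2$. Let $O$ be the spectral projection of $\tilde\Omega$ onto the eigenvalues that are clipped. These are farther than $\rho/2+1/(2\kappa)$ from $z$. Thus

$$\Big(\frac\rho2+\frac1{2\kappa}\Big)[O]\le[O(\tilde\Omega-zI)]\le[\tilde\Omega-\Omega]+\frac\rho2[O].$$

It follows that $[O]$ and $[O(\tilde\Omega-zI)]$ are at most $C\sqrt{k/T}$. The second quantity bounds $[\Omega_0-\tilde\Omega]$. Since $\Sigma_0-\Sigma=\Sigma_0(\Omega-\Omega_0)\Sigma$, we obtain $[\Sigma_0-\Sigma]\le C\sqrt{k/T}$.

Set $\Lambda=\mathcal I^{-1}g$ and $\Lambda_0=\mathcal I_0^{-1}g$. The eigenvalues of $\mathcal I_0$ always lie in $[c,C]$, so

$$\|\Lambda_0-\Lambda\|=\|\mathcal I_0^{-1}(\mathcal I-\mathcal I_0)\Lambda\|\le C\|(\Sigma_0-\Sigma)\Lambda\|.$$

Applying the bound on $[\Sigma_0-\Sigma]$ to the columns of $\Lambda$ proves (17).

Because $\Omega\in\mathcal S$, (7) gives

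$$\langle g,\hat\Omega-\Omega\rangle=\langle\Sigma_0\Lambda_0\Sigma_0,U-\Omega\rangle-\langle\Lambda_0\Sigma_0,R\rangle. \tag{19}$$

The noise claim now follows from Lemma 2. Next replace $(\Sigma_0,\Lambda_0)$ by $(\Sigma,\Lambda)$ in (19). By (11), conditionally on the other half, the change has second moment at most $C\|(\Sigma_0-\Sigma)\Lambda\|^2/T$. This has mean at most $Ck\|g\|^2/T^2$. The resulting expression is $\langle\Lambda\Sigma,\Sigma(U-\Omega)-R\rangle$. Applying (12) with $A=\Lambda\Sigma$ proves (18). ∎

**Lemma 4** *Under the assumptions of Theorem 1, $\|g_A\|\le C\|A\|$ and*

$$\mathbb E\big(\langle A,\mathcal F(0)-F\rangle-\langle g_A,\bar\Omega-\Omega\rangle\big)^2\le Ck\|A\|^2/T^2, \tag{20}$$

$$\mathbb E\|\tilde g_A-g_A\|^2\le Ck\|A\|^2/T. \tag{21}$$

**Proof of Lemma 4:** Let $\|A\|=1$, and now let $a_i$ be row $i$ of $A$, written as a column vector. Take $C_1\ge\max(20,64\kappa^2C_0)$. Then $m_0\ge C_1k$, $pm_0\ge T/4$, and $p\ge T/(4C_1k)$ by Bertrand's postulate. The matrices $\Delta_\alpha=\Omega-\tilde\Omega_\alpha$ are independent $(C_0/m_0)$-noises, and

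$$\eta:=4\kappa\sqrt{C_0k/m_0}\le1/2.$$

With $\rho_1=\sqrt\rho$, the condition $T\ge Ck\log n$ ensures that $\sqrt n\rho_1^p\le1$.

*Step 1: truncation.* Let $F_p$ be the series (3) truncated at $l=p$, and let $g_p$ be the gradient of $\langle A,F_p\rangle$ on $\mathcal S$. Since $\sum_i\|a_i\|\le\sqrt n$,

$$|\langle A,F_p-F\rangle|+\|g_p-g_A\|\le\sqrt n\sum_{l>p}(\rho^l+l\rho^{l-1})\le C\sqrt n\,e^{-cT/k}\le C\sqrt k/T. \tag{22}$$

The last inequality uses $k\le n$ and $T/k\ge C\log n$.

*Step 2: regrouping.* In (6), write $Y_\alpha-H=Y+\Delta_\alpha-H$ and multiply out. Call the factors $\Delta_\alpha$ and $-H$ *marked*. The terms without marked factors sum to $F_p$. Every other term consists of $r\ge0$ copies of $Y$ followed by a *word* $\Xi_1,\ldots,\Xi_l$ whose first factor is marked, with $r+l\le p$.

The map $(\alpha,h)\mapsto(\alpha+rh,h)$ is a bijection. We may therefore give position $u$ of the word the label $\alpha+uh$, whatever the value of $r$, and sum over $r$ first. We have $e_i'(P_iY)^rP_i=\{(P_iY)^re_i\}'$. So the word contributes to $\langle A,\mathcal F(H)\rangle$ the average over $(\alpha,h)$ of

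$$\langle\Xi_1,K_{p-l+1}V'\rangle,\qquad\text{where }Ve_i=(P_i\Xi_2)\cdots(P_i\Xi_l)a_i. \tag{23}$$

*Step 3: a bound free of $n$.* Suppose the word has $j$ marked factors, and that they are independent noises with parameters $\gamma_1,\ldots,\gamma_j$. Condition on $V$ and use the noise bound for $\Xi_1$. Then apply (10) repeatedly to each column of $V$. By Lemma 1, the $L^2$ norm of (23) is at most

$$\kappa(1+\sqrt n\rho^{p-l+1})\,\rho^{l-j}\,k^{(j-1)/2}(\gamma_1\cdots\gamma_j)^{1/2}.$$

Since $\sqrt n\rho^{p-l+1}\le\rho_1^{-l}$ and $\rho_1\ge1/2$,

$$(1+\sqrt n\rho^{p-l+1})\rho^{l-j}\le2^{j+1}\rho_1^{l-j}.$$

There are $\binom{l-1}{j-1}$ choices of marked positions, and

$$\sum_{l\ge j}\binom{l-1}{j-1}\rho_1^{l-j}=(1-\rho_1)^{-j}\le(2\kappa)^j.$$

Summed over all lengths and marked positions, the $L^2$ bounds thus total at most

$$2\kappa(4\kappa)^jk^{(j-1)/2}(\gamma_1\cdots\gamma_j)^{1/2}. \tag{24}$$

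*Step 4: averaging.* Consider a word with $j\ge1$ factors of type $\Delta$. Its summands for two pairs $(\alpha,h)$ are uncorrelated unless these factors carry the same set of labels. The label at one fixed position is uniform on $\mathbb Z_p$, so at most a fraction $j/p$ of the pairs produce a given set. If $j\ge2$, the labels at two fixed positions determine $(\alpha,h)$. The fraction is then at most $j(j-1)/\{p(p-1)\}\le j^2/p^2$. Averaging therefore multiplies the $L^2$ bound by $\sqrt{j/p}$, and by $j/p$ when $j\ge2$.

*Step 5: the value at zero.* Put $H=0$. The terms with one marked factor sum exactly to $\langle g_p,\bar\Omega-\Omega\rangle$. By (24) and Step 4, the terms with two or more have total $L^2$ norm at most

$$\sum_{j\ge2}\frac jp\cdot\frac{2\kappa\eta^j}{\sqrt k}\le\frac{C\sqrt k}{pm_0}\le\frac{C\sqrt k}T.$$

Together with (22), this proves (20).

*Step 6: the gradient.* Let $H$ be a standard Gaussian vector in the Euclidean space $\mathcal S$, independent of the data. It is a $1$-noise, and $\mathbb E\langle g,H\rangle^2=\|g\|^2$ for $g\in\mathcal S$.

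The terms whose only marked factor is $-H$ sum to $\langle g_p,H\rangle$. So (24) gives $\|g_p\|\le8\kappa^2$, and (22) gives $\|g_A\|\le C$.

In the expansion of the other half, the terms with one factor $-H$ and $j\ge1$ factors $\Delta$ sum to $\langle\tilde g_A-g_p,H\rangle$. The factor $-H$ can occupy any of $j+1$ places among the marked factors. Hence

$$(\mathbb E\|\tilde g_A-g_p\|^2)^{1/2}\le\sum_{j\ge1}(j+1)\sqrt{j/p}\;8\kappa^2\eta^j\le C\sqrt{k/T}.$$

Together with (22), this proves (21). ∎

**Proof of Theorem 1:** Let $\|A\|=1$, and write $g=g_A$ and $\tilde g=\tilde g_A$. By (20), the error of (8) in the contrast $A$ equals

$$\langle g,\hat\Omega-\Omega\rangle+\langle\tilde g-g,\hat\Omega-\bar\Omega\rangle,$$

up to a term of $L^2$ norm at most $C\sqrt k/T$. Given the other half, $\tilde g$ is fixed and $\hat\Omega-\bar\Omega$ is a $(C/T)$-noise. By (21), the second inner product has second moment at most $Ck/T^2$. Apply (18) to the first, and average over the two halves. This proves the expansion. The bound on $\sigma(A)$ follows from $\|g\|\le C$.

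For the variance estimator, put $|x|=\langle x,\mathcal I^{-1}x\rangle^{1/2}$ and $|x|_0=\langle x,\mathcal I_0^{-1}x\rangle^{1/2}$. Since $|g|\ge\|g\|/\kappa$,

$$\big||\tilde g|_0-|g|\big|\le C\|\tilde g-g\|+\kappa\|(\mathcal I_0^{-1}-\mathcal I^{-1})g\|.$$

The claim follows from (17) and (21). ∎

The next lemma is a version of the result of Zhang (2013). We include a proof for our design and tuning.

**Lemma 5** *Assume (1) and (9), with $\theta\le1$. Suppose the population regression of $Z_i$ on a set of other sites has $s\le\kappa\theta^{-2}$ nonzero coefficients, each of absolute value at least $\theta$. With probability at least $1-Ce^{-cT\lambda^2}$, the selection routine applied to these regressors returns exactly their support.*

**Proof of Lemma 5:** Raskutti et al. (2010, Theorem 1) show that, with probability at least $1-Ce^{-cT}$,

$$\|Xv\|/\sqrt T\ge\tfrac14\|\Sigma^{1/2}v\|-9\big(\max_j\Sigma_{jj}\big)^{1/2}\sqrt{(\log n)/T}\,\|v\|_1\quad\text{for all }v.$$

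Condition (9) gives $T\ge Cs\log n$. So with that probability the regressors satisfy

$$\|Xv\|^2/T\ge\|v\|^2/64\quad\text{whenever }\|v\|_1\le3\sqrt{2s}\,\|v\|. \tag{25}$$

Also $\|X_j\|^2\le2\kappa T$ for all regressors, except with probability $ne^{-cT}$.

Let $\beta^*$ be the true coefficient vector, $\mathcal A$ its support, and $\beta^\circ$ the least squares fit on $\mathcal A$. Condition on regressors satisfying the two events above. The variables $\beta^\circ_j-\beta^*_j$ and $X_j'(X_i-X\beta^\circ)/T$ are then centered Gaussian with variance at most $C/T$. By a union bound and (9), with probability at least $1-Ce^{-cT\lambda^2}$,

$$\min_{j\in\mathcal A}|\beta_j^\circ|\ge2\tau,\qquad\max_j|X_j'(X_i-X\beta^\circ)|/T\le\lambda/2,$$

where the maximum is over the regressors.

At a given fit, let $\mathcal M$ be the set of wrong weights. It consists of the $j\in\mathcal A$ with $w_j=1$ and the $j\notin\mathcal A$ with $w_j=0$. Initially $|\mathcal M|=s$. Suppose $|\mathcal M|\le s$, and let $\beta^\circ+v$ be the fit. The residual of $\beta^\circ$ is orthogonal to $X_{\mathcal A}$, so comparing objective values gives

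$$\frac{\|Xv\|^2}{2T}\le\lambda\|v_{\mathcal M}\|_1-\frac\lambda2\|v_{(\mathcal A\cup\mathcal M)^c}\|_1.$$

Thus $\|v\|_1\le3\sqrt{2s}\|v\|$, and (25) yields $\|v\|\le128\lambda\sqrt{|\mathcal M|}$.

A weight can be wrong at the next fit only if $|v_j|\ge\tau=256\lambda$. There are at most $|\mathcal M|/4$ such indices. After $\lceil\log_2n\rceil$ fits no weight is wrong, and the last fit equals $\beta^\circ$. ∎

**Proof of Theorem 2:** Since $\sum_j\omega_{ij}^2\le1$, each site has at most $\theta^{-2}$ neighbors. Hence $k\le2\theta^{-2}$, and (9) implies the sample size condition of Theorem 1.

The regression of $Z_i$ on all other sites has coefficients $-\omega_{ij}/\omega_{ii}$, with $\omega_{ii}\le1$. Lemma 5, a union bound and (9) give $P(\hat G\ne G)\le Ce^{-cT\lambda^2}$. On the event $\hat G=G$, the procedure coincides with the estimator of Theorem 1. Its off-diagonal entries are combinations of those of matrices $M_l$ with arguments in $\mathcal S$, so they vanish outside $E^+$. This proves (1), and (3) follows from Theorem 1.

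For (2), write $\sqrt TL_A=T^{-1/2}\sum_t\xi_t$. The $\xi_t$ are independent copies of a centered Gaussian quadratic form with variance $\sigma^2=\sigma^2(A)$. Such a form satisfies $\mathbb E\xi_t^4\le15\sigma^4$. If $\sigma>0$, the Wasserstein distance from this sum to $N(0,\sigma^2)$ is at most $\mathbb E|\xi_1|^3/(\sigma^2\sqrt T)\le C/\sqrt T$ (Chen et al., 2011, Corollary 4.2). If $\sigma=0$, the distance is zero. Adding the remainder $C\sqrt{k/T}$ from Theorem 1 and $2P(\hat G\ne G)$ proves (2). ∎

**Proof of Proposition 2:** Choose $\lfloor n/2\rfloor$ disjoint pairs of sites. Let $\Omega^{(0)}=\frac34I$, and let $\Omega^{(r)}$ add the off-diagonal entry $\theta$ on pair $r$. All these matrices satisfy the assumptions and have distinct graphs.

With $t=4\theta/3\le1/3$, the Kullback–Leibler divergence of one replicate under $\Omega^{(r)}$ from one under $\Omega^{(0)}$ is

$$\frac{t^2}{1-t^2}+\frac12\log(1-t^2)\le2\theta^2.$$

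The two bounds follow from the Bretagnolle–Huber inequality and Fano's inequality, respectively. ∎

**Proof of Proposition 3:** Let $b_i$ be row $i$ of $B$, with support $\mathcal A_i$. Then $f_i\theta^2\le\|b_i\|^2\le b_i'\Sigma b_i\le\kappa$. So Lemma 5 and a union bound give the selection claim, and it suffices to study the refit on the true support.

Write $\Sigma_i=\Sigma_{\mathcal A_i\mathcal A_i}$, and let $\boldsymbol\epsilon_i\in\mathbb R^T$ be the errors of regression $i$. Define

$$u_i=(\hat b_i-b_i)_{\mathcal A_i}-\Sigma_i^{-1}X_{\mathcal A_i}'\boldsymbol\epsilon_i/T,\qquad v_i=\hat d_i-\|\boldsymbol\epsilon_i\|^2/T.$$

Both are functions of the first $i$ columns of $X$ and have mean zero given the first $i-1$. Different rows are therefore uncorrelated. The inverse Wishart mean and the chi-squared variance give

$$\mathbb Eu_iu_i'=d_i\Sigma_i^{-1}\Big(\frac1{T-f_i-1}-\frac1T\Big),\qquad\mathbb Ev_i^2=2d_i^2\Big(\frac1{T-f_i}-\frac1T\Big).$$

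Hence every contrast of unit norm differs from its linear term by a remainder with second moment at most $C(1+\max_if_i)/T^2$. The linear term is the efficient one for the model with known support. It is an average of independent centered Gaussian quadratic forms, so the last paragraph of the proof of Theorem 2 applies. ∎
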